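# Disturbance Estimation and Rejection for a Class of Legged Robots: Predefined Convergence Without Force Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic-gain observers estimate the disturbance on a legged robot at a predefined rate, provided that the ground reaction forces are measured and the motion is bounded. This paper treats the closed loop without force or contact sensing, under rigid Coulomb contact with slip, lift-off and inelastic impacts. The robot has point feet with three actuated joints each, works away from singularities, and satisfies an inertial condition that excludes Painlevé's paradox. Its model and state are known, and its feet start on soft-landing references over known planes. With design parameters above thresholds that depend on a bound for the data, the whole disturbance is estimated at any predefined rate if it is Lipschitz. The robot then reproduces, to any accuracy, every robust Lipschitz force policy designed for measured disturbances and ideal contact. If a reference motion needs only wrenches uniformly inside the contact wrench cone, the base tracks it at any predefined rate with bounded torques and arbitrarily small total slip, even when the friction coefficients are unknown. The cone condition is necessary up to its margin, and repeated release of the feet is necessary for estimation.

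## I. Introduction

A legged robot is acted on by two forces that it does not command directly: the disturbance and the ground reaction. They enter the equations of motion in the same way, and the second is the only means of opposing the net effect of the first. Observer-based control aims to make an estimate of the disturbance as useful as a measurement. For a legged robot, this requires separating the two forces and then obtaining the right reaction from the ground.

Momentum observers are the standard estimation tool [2], [3]. Li, Cai, Zuo, Zhu and Ding [1] showed that a dynamic gain gives predefined convergence of the estimation error without a known disturbance bound. They assume that the ground reaction forces (GRFs) are available and that the motion is bounded. When the GRFs are not measured, existing designs substitute planned forces [4] or estimated forces [5], leave them in the residual [6], or exclude disturbances on the legs [7]. In [4], the guarantee under disturbances is a bounded error.

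The closed loop raises a further difficulty. The contact wrench cone describes the wrenches that the ground can supply [8], but a feasible frictional equilibrium can be unstable [9]. Stability certificates have been computed for individual systems [10], and for impact-free complementarity models with force feedback [11]. Slip recovery has been demonstrated on quadrupeds [12], [13]. We know of no earlier theorem that covers the interior of the cone for full rigid-body dynamics with unknown disturbances, unmeasured GRFs, slip and impacts.

Our design commands a vanishingly small slip along a direction given by the momentum error, which fixes the direction of friction. It presses a foot when the resulting force reduces that error and lifts it otherwise. Occasionally it lifts all feet by a vanishing height and reads the disturbance from the momentum balance. Steering friction through slip is familiar from vibratory manipulation [14]. The pressing test resembles the modified velocity of De Saxcé and Feng [15], and unknown friction is handled by a switching search in the manner of [16]. The contributions, all under Assumptions II.1–II.3 and for sufficiently large design parameters, are as follows.

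(1) For Lipschitz disturbances, we obtain the predefined convergence of [1] in closed loop without GRF measurements. The robot inherits the behavior of any robust Lipschitz policy designed for measured disturbances and ideal contact. Gaits with underactuated or flight phases are allowed (Theorem III.1).

(2) We reject every bounded measurable disturbance for which the required wrench stays uniformly inside the contact wrench cone. The base error obeys a predefined decaying bound, torques are bounded, and total slip is arbitrarily small. The friction coefficients are unknown and may vary (Theorem III.2).

(3) We prove that no controller with bounded torques tracks arbitrarily well outside the cone. We also prove that the frequency at which the feet are released cannot be reduced by more than a constant factor (Theorem IV.1).

Section II formulates the problem. Section III contains the design and its analysis. Section IV gives the necessity results and an example, and Section V concludes.

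## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $a_\pm=\max\{\pm a,0\}$. A vector $y_i\in\mathbb R^3$ attached to foot $i$ has tangential part $y_{iT}\in\mathbb R^2$ and normal part $y_{iN}$. Omitting $i$ denotes the stacked vector. The friction cone is
$$\mathcal C(f)=\{y\in\mathbb R^3: y_N\ge0,\ \|y_T\|\le fy_N\}.$$
Time ranges over $[t_0,t_f)$, where $t_f\le\infty$.

### B. Problem formulation

Consider a robot with $m$ point feet, $3m$ actuated joints and smooth dynamics
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=S^\top\tau+J(q)^\top F+d(t),\tag{1}$$
where $M>0$, $\dot M=C+C^\top$ and $S=[0\ \ I_{3m}]$. Each foot can touch a known fixed plane. Its position in an orthonormal frame of that plane is $x_i(q)$, so $x_{iN}$ is its height, and $J=\partial x/\partial q$. Its friction coefficient is $f_i(t)$.

The subscript $b$ selects the six base entries of a vector, the base rows of $M$, and the base columns of $J$. Put
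$$\beta=C^\top\dot q-G,\qquad p=M_b\dot q,\qquad W=JM^{-1}J^\top,$$
and let $W_{ij}$ be the $3\times3$ blocks of $W$. To include impacts, we use a parameter that keeps running while time stands still, as in [17].

**Definition II.1 (Motions).** A motion is a locally Lipschitz curve $\theta\mapsto(t,q,\dot q)$, with $t$ nondecreasing, together with a locally bounded measurable $\lambda(\theta)$, such that $dq=\dot q\,dt$, $x_N\ge0$ and
$$M\,d\dot q=(S^\top\tau+d-C\dot q-G)\,dt+J^\top\lambda\,d\theta .$$
For almost every $\theta$, $\lambda_i\ne0$ must imply
$$x_{iN}=0,\quad \dot x_{iN}\le0,\quad \lambda_i\in\mathcal C(f_i),\quad u_i^\top\lambda_{iT}=-f_i\lambda_{iN}\|u_i\|,\tag{2}$$
where $u_i$ is one of the values taken by $\dot x_{iT}$ at the time $t(\theta)$.

**Remark II.1.** Taking the current slip velocity as $u_i$ gives the Routh-type impacts of [17]. Taking the post-impact value includes Moreau's inelastic law [18]. Impacts may be simultaneous or accumulate. Motions need not be unique, and our bounds hold for all of them, for as long as they are defined.

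Motions exist locally when the data are continuous in the state and piecewise continuous in time. Normalize $dt/d\theta+\sum_i\lambda_{iN}=1$, use the current slip velocity, allow $x_{iN}\le0$ in (2), and require $dt/d\theta=0$ if some foot has $x_{iN}<0$ and $\dot x_{iN}<0$. This differential inclusion is upper semicontinuous with nonempty compact convex values, so it has local solutions [19]. A negative height cannot decrease, so $x_N\ge0$ is preserved.

**Assumption II.1.** On a neighborhood of a compact workspace $\mathcal Q$:

(a) the map $q\mapsto(q_b,x)$ is a diffeomorphism onto its image, and $JM^{-1}S^\top$ is invertible;

(b) there are $\bar f,\kappa>0$ such that, for every $j$ and $y\in\mathcal C(\bar f)$,
$$(W_{jj}y)_N-\sum_{i\ne j}|(W_{ij}y)_N|\ge\kappa y_N.\tag{3}$$

For a single foot, (3) is the classical condition $W_{NN}>\bar f\|W_{NT}\|$ that excludes Painlevé's paradox [20]. For several feet it also limits the inertial coupling between legs.

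The matrix $\Lambda=\begin{bmatrix}M_b\\J\end{bmatrix}$ is invertible. Indeed, $M_bv=0$ gives $v=M^{-1}S^\top\tau$ for some $\tau$, and $Jv=0$ then gives $\tau=0$. We fix a compact set $\mathcal Q_0$ in the interior of $\mathcal Q$ and a constant $D\ge1$.

**Assumption II.2.** The foot reference $x^r$ has a Lipschitz derivative, with
$$\|\dot x^r\|\le D,\qquad\|\ddot x^r\|\le D,\qquad \|\dot x_i^r\|^2\le Dx^r_{iN}.$$

Thus reference feet land softly and do not slide. Foot $i$ is *in stance* when $x^r_{iN}=0$. Let $\mathcal F(t)$ be the set of forces with $F_i\in\mathcal C(f_i(t))$ for stance feet and $F_i=0$ for the others.

**Assumption II.3.** The disturbance is measurable with $\|d\|\le D$. Each $f_i$ is $D$-Lipschitz with values in $[0,\bar f]$.

The controller knows the model and measures $q$ and $\dot q$. It has no access to $F$, $d$ or $f_i$.

**Definition II.2 (Dynamic gains).** A positive $C^1$ function $\mu$ is *admissible* if $0\le\dot\mu\le\mu^2/6$. We write
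$$\alpha=\mu^2,\qquad \epsilon_\mu=\frac1{\mu(t_0)}+\int_{t_0}^{t_f}\frac{dt}{\alpha(t)}.$$

**Remark II.2.** The growth condition is that of the $\mathcal K_F$ functions of [1]. It permits every rate. For a continuous nondecreasing $\gamma\ge1$ and $0<\epsilon\le1/6$, set
$$\frac1{\mu(t)}=\epsilon\int_t^\infty e^{t_0-r}\gamma(r)^{-1/2}\,dr.$$
Then $\mu$ is admissible, $\alpha\ge\gamma$ and $\epsilon_\mu\le2\epsilon$.

**Objective:** Design a bounded torque and an estimate $\hat d$ so that the robot performs the intended motion and, whenever $d$ is Lipschitz, $\tilde d=\hat d-d$ is bounded by a constant times $1/\alpha(t)$.

## III. Observer Design and Convergence Analysis

We first design an inner loop that follows a momentum command $p^*(t)$ and estimates $d$. Two choices of $p^*$ then give the main theorems.

### A. Controller and Disturbance Observer Design

Fix an integer $R\ge3$ and define
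$$z=\alpha(p-p^*),\qquad U=\alpha(\dot x-\dot x^r),\qquad X=\alpha^2(x_N-x_N^r),$$
$$\eta=J_bz,\qquad \psi_i=\eta_{iN}-\hat f_i\|\eta_{iT}\|,$$
where $\hat f$ is a trial vector of friction coefficients. The torque is
$$\tau=\tau_0+(JM^{-1}S^\top)^{-1}a,\qquad a_{iT}=\eta_{iT}-U_{iT},\qquad a_{iN}=c_i-2U_{iN}-X_i.\tag{4}$$
Here $\tau_0$ is any nominal torque with $\|\tau_0\|\le D$.

Introduce the fast time $s=\int_{t_0}^t\alpha$. The *length* of a piece of a motion means its increment of $s$. Divide fast time into *rounds* of length $R$, and group them into *blocks* of $R^4$ rounds. The first round of each block is a *lift round*, and the others are *support rounds*. Set
$$c_i=\begin{cases}R^2&\text{in a lift round},\\ (\psi_i)_+-R^{-3}(\psi_i)_-&\text{in a support round}.\end{cases}\tag{5}$$
Signals are sampled before any impact at the sampling time.

The trial vector ranges over the grid $\{0,\bar f/k,\dots,(k-1)\bar f/k\}^m$, where $k=\lfloor R^{1/m}\rfloor$. Order its at most $R$ points cyclically. A support round is *settled* if the preceding round was a support round with the same $\hat f$. A settled round *fails* if it starts with $\|z\|\ge R^4/2$ and does not reduce $\|z\|$ by at least $1$. After a failure, and only then, $\hat f$ moves to the next grid point.

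The observer starts from $\hat d=0$. If $[t',t'']$ is the second half of a lift round, then at $t''$ it sets
$$\hat d=\frac1{t''-t'}\left(\big[M\dot q\big]_{t'}^{t''}-\int_{t'}^{t''}(\beta+S^\top\tau)\,dt\right)\tag{6}$$
and holds this value until the next update.

### B. Stability and Convergence Analysis

Put $dP=\alpha\lambda\,d\theta$, $\nu=\dot\alpha/\alpha^2$ and $w=\beta_b+d_b-\dot p^*$. By (1) and (4),
$$\begin{aligned}dz&=(w+\nu z)\,ds+J_b^\top dP,\\ dU&=(a+b+\nu U)\,ds+W\,dP,\\ dX&=(U_N+2\nu X)\,ds,\end{aligned}\tag{7}$$
where $b=JM^{-1}(S^\top\tau_0+d-C\dot q-G)+\dot J\dot q-\ddot x^r$.

For a margin $\delta>0$, consider two conditions on an initial piece of a motion.

**(H1)** Initially $z$, $U$ and $X$ vanish and $x=x^r$. Throughout, $q\in\mathcal Q$, and $p^*$ is Lipschitz in time with $\|p^*\|,\|\dot p^*\|\le D$.

**(H2)** For almost every time after the first round at which $\|z\|\ge1$, some $F\in\mathcal F(t)$ with $\|F\|\le D$ satisfies
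$$z^\top(w+J_b^\top F)\le-\delta\|z\|.$$

Below, $K$ and the constants in $O(\cdot)$ depend only on the robot, $\mathcal Q$, $\mathcal Q_0$, $\bar f$, $D$ and $\delta$. The same holds for the threshold $R_*$. The value of $K$ may change between lines, and $o(1)$ tends to zero uniformly as $R\to\infty$.

**Proposition III.1.** Under Assumptions II.1–II.3, there is $R_*$ with the following property. Let
$$R\ge R_*,\qquad \mu\text{ be admissible},\qquad\epsilon_\mu\le R^{-6}.\tag{8}$$
On every initial piece satisfying (H1) and (H2),
$$\|z\|,\ \|U\|,\ \|X\|,\ \|\tau\|\le KR^4,\qquad \int\|\dot x-\dot x^r\|\,dt\le KR^4\epsilon_\mu,\tag{9}$$
and the total contact impulse is finite on bounded time intervals. Each update (6) equals the mean of $d$ on $[t',t'']$. If $d$ is $L$-Lipschitz, then after the first round
$$\|\tilde d(t)\|\le\frac{4R^5L}{\alpha(t)}.\tag{10}$$

We prove two lemmas first. In both, $R$ is large, and we work on an initial piece satisfying (H1) and
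$$\|z\|\le R^4,\qquad\|U\|,\|X\|\le R^5.\tag{11}$$
By (8), $1/\alpha\le R^{-12}$ and $0\le\nu\le1/(3\mu)\le R^{-6}$. Since $d\log\alpha=\nu\,ds$, the gain $\alpha$ changes by at most a factor $2$ over length $2R^5$.

The identity $\Lambda\dot q=(p^*+z/\alpha,\ \dot x^r+U/\alpha)$ bounds $\dot q$ by $K$. Hence $b$, $w$ and all terms containing $\nu$ in (7) are $O(1)$. With $Y=U_N+X$, we obtain
$$\begin{aligned}dY&=(c-Y+O(1))\,ds+(W\,dP)_N,\\ dX&=(Y-X+O(1))\,ds,\\ dU_T&=(\eta_T-U_T+O(1))\,ds+(W\,dP)_T.\end{aligned}\tag{12}$$

**Lemma III.1.**

(a) On a piece of length $\ell$, the variations of $P$, $z$ and $\eta$ are at most $KR(1+\ell)$.

(b) We have $\|U\|,\|X\|\le KR^4$. In the second half of every round, and throughout a settled round,
$$\|Y-c\|+\|X-c\|\le KR.$$

(c) Almost everywhere that $\lambda_i\ne0$, we have $Y_i<D$ and $\|\alpha u_i-\eta_{iT}\|\le KR$.

**Proof:** Where $\lambda_i\ne0$, (2) and Assumption II.2 give $X_i=-\alpha^2x^r_{iN}\le0$ and
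$$\alpha\|\dot x_i^r\|\le\sqrt{D|X_i|},\qquad Y_i\le\sqrt{D|X_i|}-|X_i|\le D/4.\tag{13}$$

For a set $\mathcal I$ of feet, consider the Lyapunov function
$$V_{\mathcal I}=\sum_{i\in\mathcal I}(D-Y_i)_+.$$
Almost everywhere, $dV_{\mathcal I}$ is the sum of $-dY_i$ over those $i\in\mathcal I$ with $Y_i<D$. By (13), this sum includes every $j\in\mathcal I$ with $\lambda_j\ne0$. By (3), the force at such a foot contributes at most $-\kappa\,dP_{jN}$. Therefore
$$dV_{\mathcal I}+\kappa\sum_{j\in\mathcal I}dP_{jN}\le\Big(K+\sum_{i\in\mathcal I}(c_i)_--V_{\mathcal I}\Big)ds+K\sum_{j\notin\mathcal I}dP_{jN}.\tag{14}$$

Take $\mathcal I$ to contain all feet. By (5) and (11), $(c_i)_-\le KR$. Thus (14) gives $V_{\mathcal I}\le KR$, and its integral bounds the normal impulses by $KR(1+\ell)$. The cone condition bounds the tangential impulses, and (7) bounds the variation of $z$. Since $\|dJ_b\|\le K\,ds/\alpha$, the same bound holds for $\eta$. This proves (a).

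Next we use a consequence of variation of constants. If $dy=-y\,ds+d\omega$, and $\omega$ has variation at most $KR$ on every piece of length at most one, then
$$\|y\|\le e^{-(s-s_0)}\|y(s_0)\|+KR.$$
Applied to $y=U_T-\eta_T$, this gives
$$\|U_T-\eta_T\|\le KR.\tag{15}$$

While the round type and $\hat f$ remain fixed, $c$ also obeys the variation bound in (a). Apply variation of constants to $Y-c$ and then to $X-c$. For $Z=\|Y-c\|+\|X-c\|$, this yields
$$Z\le KR+K(1+s-s_0)e^{-(s-s_0)}Z(s_0).\tag{16}$$
Since $Z(s_0)\le KR^5$, we have $Z\le KR$ once $s-s_0\ge R/2$. Every round therefore starts with $\|Y\|,\|X\|\le KR^4$. Using (16) again, together with (15), proves (b).

Finally, $V_{\mathcal I}\le KR$ gives $Y_i\ge-KR$, and (12) then gives $X_i\ge-KR$. By (13), $\alpha\|\dot x_i^r\|\le K\sqrt R$ at contact. By (a), $\eta$ changes by at most $KR$ during one instant. Together with (15), these facts prove (c). ∎

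Call $\hat f$ *accurate* on a time interval if, throughout it,
$$\hat f_i\le f_i(t)\le\hat f_i+\bar f/k+DR^{-7}\quad\text{for all }i.$$
A block lasts at most $R^{-7}$ units of real time. Rounding the infimum of each $f_i$ down to the grid therefore gives a trial vector that is accurate on the whole block.

**Lemma III.2.** If (H2) also holds, a settled round with accurate $\hat f$ does not fail.

**Proof:** Suppose that the round starts with $\|z\|\ge R^4/2$. By Lemma III.1(a), $z$ and $\psi$ vary by at most $KR^2$ during the round. Hence $\|z\|\ge R^4/4$, and
$$\phi_i=(\psi_i)_-/\|z\|\in[0,K]$$
stays within $KR^{-2}$ of its initial value $\bar\phi_i$.

Coulomb's law (2), Lemma III.1(c) and $\hat f_i\le f_i$ give
$$\eta_i^\top dP_i\le(\psi_i+KR)\,dP_{iN}.$$
At contact, Lemma III.1(b) and (c) give $\psi_i\le c_i\le Y_i+KR\le KR$. Consequently,
$$\frac{\eta_i^\top dP_i}{\|z\|}\le(-\bar\phi_i+KR^{-2})\,dP_{iN}.\tag{17}$$
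For the force in (H2), accuracy gives $-\eta_i^\top F_i/\|z\|\le D\bar\phi_i+o(1)$. Hence
$$\frac{z^\top w}{\|z\|}\le-\delta+D\sum_{i\text{ in stance}}\bar\phi_i+o(1).\tag{18}$$

Divide the round into windows of length $\ell=R/\lceil R^{2/3}\rceil$, which is of order $R^{1/3}$. In one window, let $I_i=\int dP_{iN}$, and let $\mathcal A$ contain the feet that are in stance at some instant. By (7), (17), (18) and Lemma III.1(a), the increment of $\|z\|$ satisfies
$$\Delta\|z\|\le-\sum_i\bar\phi_iI_i+\ell\Big(-\delta+D\sum_{i\in\mathcal A}\bar\phi_i+o(1)\Big).\tag{19}$$
We claim that $\Delta\|z\|\le-\delta\ell/2$. Put $\phi_*=\delta/(4mD)$. If $\bar\phi_i\le\phi_*$ for every $i\in\mathcal A$, the claim follows from (19).

Otherwise, choose $j\in\mathcal A$ with $\bar\phi_j>\phi_*$. We first show that the ground delivers a large impulse. On the window,
$$-KR\le c_j\le-\phi_*R/8,$$
so $|Y_j|,|X_j|\le KR$. Both $x^r_{jN}$ and its derivative vanish somewhere in the window. Nonpenetration and Assumption II.2 thus give $X_j\ge-\alpha^2x^r_{jN}\ge-K\ell^2$. Adding the first two equations of (12) and integrating yields
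$$\begin{aligned}\int(W\,dP)_{jN}&=\Delta(Y_j+X_j)+\int(X_j-c_j+O(1))\,ds\\&\ge-KR+\ell\,(\phi_*R/8-K\ell^2).\end{aligned}$$
Since $\ell\to\infty$ and $\ell^2/R\to0$, there is $k_1>0$, independent of $R$, such that
$$\sum_iI_i\ge k_1R\ell.\tag{20}$$

We next show that a fixed share of this impulse reduces $\|z\|$. For $\zeta>0$, put $\mathcal I=\{i:\bar\phi_i<\zeta\}$. For these feet, $(c_i)_-\le R\phi_i\le\zeta R+K$. Integrating (14) and using $V_{\mathcal I}\le KR$ gives
$$\sum_iI_i\le K\sum_{i\notin\mathcal I}I_i+K\zeta R\ell+K(R+\ell),$$
where $K$ does not depend on $\zeta$. Fix $\zeta$ so that $K\zeta\le k_1/4$. For large $R$, (20) then gives $\sum_{i\notin\mathcal I}I_i\ge k_2R\ell$, with $k_2>0$ independent of $R$.

The first term of (19) is therefore at most $-\zeta k_2R\ell$, while the second is at most $K\ell$. This proves the claim. Summing over the windows, the round reduces $\|z\|$ by at least $\delta R/2\ge1$. ∎

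**Proof of Proposition III.1:** Work first on an initial piece where (11) holds. Each block has an accurate trial vector, which cannot be discarded in that block by Lemma III.2. Thus a block contains at most $R-1$ failures.

Call a round *bad* if it fails or is not settled. The unsettled rounds are the lift round, its successor, and successors of failures. Each block therefore has at most $2R$ bad rounds.

At any point of the motion, consider the last round that started with $\|z\|<R^4/2$. Let $n$ be the number of complete rounds after it. These meet at most $n/R^4+2$ blocks. Each of them that is not bad reduces $\|z\|$ by at least one, and no round increases it by more than $KR^2$. Hence
$$\|z\|\le\frac{R^4}2-n+KR^3\Big(\frac n{R^4}+1\Big)\le\frac{R^4}2+KR^3\le\frac{3R^4}4.$$
Together with Lemma III.1(b), this makes every inequality in (11) strict. By continuity in $\theta$, (11) persists. The impulse bound and (9) now follow from Lemma III.1 and (4).

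In the second half of a lift round, $Y_i\ge R^2-KR>D$. By Lemma III.1(c), no contact force acts there. Thus $d(M\dot q)=(\beta+S^\top\tau+d)\,dt$, and (6) is the mean of $d$. Until the next update, the length elapsed since $t'$ is at most $2R^5$. Therefore $t-t'\le4R^5/\alpha(t)$, which proves (10). ∎

### C. Estimation and Compensation in Closed Loop

The *ideal robot* has its feet exactly on $x^r$, measures $d$, and receives exactly the GRFs that it requests. Its state is $\chi=(q_b,p)$. Its configuration is determined by $(q_b,x^r)$, and its velocity is $\dot q=\Lambda^{-1}(p,\dot x^r)$.

A *policy* is a function $\pi(t,\chi,d)\in\mathcal F(t)$ that is measurable in $t$, bounded by $D$, and $D$-Lipschitz in $(\chi,d)$. It can be designed using lower bounds on friction. The ideal closed loop is $\dot\chi=\Phi(t,\chi)$, given by
$$\dot q_b=[\Lambda^{-1}(p,\dot x^r)]_b,\qquad \dot p=\beta_b+d_b+J_b^\top\pi(t,\chi,d).$$

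An *$\varepsilon$-solution* is a Lipschitz curve from the given initial state with $\|\dot\chi-\Phi(t,\chi)\|\le\varepsilon$ almost everywhere. The ideal loop is *$\varepsilon$-robust* if every $\varepsilon$-solution, on every initial interval, keeps $q\in\mathcal Q_0$ and $\|p\|\le D/2$. This property concerns only an ordinary differential equation. On a compact horizon, Gronwall's inequality gives it for small $\varepsilon$ whenever the exact solution stays strictly inside these bounds.

**Theorem III.1.** Let Assumptions II.1–II.3 hold, let $d$ be $L$-Lipschitz with $L\le D$, and let the ideal loop be $\varepsilon$-robust. Suppose that initially $x=x^r$ and $\dot x=\dot x^r$. Put $\delta=\varepsilon/4$ and use (4)–(6) with
$$\dot p^*=\beta_b+\hat d_b+J_b^\top\pi\big(t,(q_b,p^*),\hat d\big)+\frac{2\delta z}{\max\{1,\|z\|\}},\qquad p^*(t_0)=p(t_0).\tag{21}$$
There is $R_*$ such that, under (8), every motion stays in $\mathcal Q$ and satisfies (9) and
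$$\|\tilde d(t)\|\le\frac{2\alpha(t_0)\|\tilde d(t_0)\|+4R^5L}{\alpha(t)}.\tag{22}$$
Moreover, $(q_b,p)$ stays within $\varepsilon$ of an $\varepsilon$-solution of the ideal loop.

**Proof:** Consider an initial piece on which $q\in\mathcal Q$, $\|p^*\|\le D$ and $\|p-p^*\|+\|\dot x-\dot x^r\|\le1$. On this piece $\dot q$ is bounded by $K$.

We verify (H1) and (H2) by induction over the updates of $\hat d$. Suppose that every update so far is the stated mean of $d$. Until the next update, $\|\hat d\|\le D$, so $\|\dot p^*\|\le K$. Thus (H1) holds with $D$ enlarged independently of $R$.

After the first round, the same induction hypothesis gives $\|\tilde d\|\le4DR^{-7}\le\delta$. Take $F$ to be the value of $\pi$ in (21). For $\|z\|\ge1$,
$$z^\top(w+J_b^\top F)=-z^\top\tilde d_b-2\delta\|z\|\le-\delta\|z\|.$$
This is (H2). Proposition III.1 shows that the next update is again a mean, which completes the induction.

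Hence (9) and (10) hold. During the first round, $\|\tilde d(t)\|\le\|\tilde d(t_0)\|+L(t-t_0)$ and $\alpha(t)\le2\alpha(t_0)$. This proves (22).

Put $\chi^*=(q_b,p^*)$ and $r=\dot\chi^*-\Phi(t,\chi^*)$. By (8) and (9), the differences $x-x^r$, $\dot x-\dot x^r$ and $p-p^*$ are $O(R^{-2})$. Therefore
$$\|r\|\le2\delta+K\|\tilde d\|+KR^{-2}.$$
Let $t_1$ be the end of the first round, and define
$$\chi(t)=\chi^*(t)-\int_{t_0}^{\min\{t,t_1\}}r\,dt.$$
Since $t_1-t_0\le R^{-11}$, we have $\chi-\chi^*=o(1)$. The Lipschitz property of $\Phi$ gives $\|\dot\chi-\Phi(t,\chi)\|\le2\delta+o(1)\le\varepsilon$.

Thus $\chi$ is an $\varepsilon$-solution within $o(1)$ of $(q_b,p)$. Robustness places $q$ within $o(1)$ of $\mathcal Q_0$ and gives $\|p^*\|\le D/2+o(1)$. All restrictions on the initial piece are therefore strict, and they persist by continuity. ∎

When the contact wrench cone has an interior, the tracking error also has a predefined bound. Let $q^r(t)\in\mathcal Q_0$ have a Lipschitz derivative with $\|\dot q^r\|,\|\ddot q^r\|\le D$, and let $x^r=x(q^r)$. The wrench required from the ground is
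$$w^r=\big[M(q^r)\ddot q^r+C(q^r,\dot q^r)\dot q^r+G(q^r)-d\big]_b.$$
Put $e=q_b-q_b^r$, and define $v^*$ and $p^*$ by
$$v_b^*=\dot q_b^r-\mu e,\qquad J(q)v^*=\dot x^r,\qquad p^*=M_b(q)v^*.\tag{23}$$

**Theorem III.2.** Let Assumptions II.1–II.3 hold, and let the robot start at $(q^r(t_0),\dot q^r(t_0))$. Suppose that for some $\delta>0$ and almost every $t$,
$$\{y:\|y-w^r(t)\|\le2\delta\}\subset\{J_b(q^r(t))^\top F: F\in\mathcal F(t),\ \|F\|\le D\}.\tag{24}$$
There is $R_*$ such that, under (8), every motion of the closed loop (4)–(6), (23) satisfies (9) and
$$\mu(t)\|e\|+\|\dot e\|+\|\dot x-\dot x^r\|\le\frac{KR^4}{\alpha(t)},\tag{25}$$
$$\|q-q^r\|+\|\dot q-\dot q^r\|\le KR^4\epsilon_\mu.\tag{26}$$
If $d$ is $L$-Lipschitz, (22) holds as well, and no design parameter depends on $L$.

**Proof:** Define
$$E=\|q-q^r\|+\|\dot q-\dot q^r\|+\mu\|\dot e\|+\mu^2\|e\|.$$
Work on an initial piece where $E\le E_0$, for a small constant $E_0$ independent of $R$. Then $q\in\mathcal Q$.

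By Assumption II.1(a), $p^*=H(q)(\dot q_b^r-\mu e,\ \dot x^r)$ for a smooth matrix $H$. Differentiate this expression and use $\mu\ge1$ and $\dot\mu\le\mu^2/6$. We obtain
$$\dot p^*=\frac d{dt}\big(M_b(q^r)\dot q^r\big)+O(E),\qquad w=-w^r+O(E).$$
Thus (H1) holds with $D$ enlarged. For $z\ne0$, (24) supplies $F$ with $J_b(q^r)^\top F=w^r-2\delta z/\|z\|$. Hence
$$z^\top(w+J_b^\top F)\le(-2\delta+KE)\|z\|,$$
which is (H2) when $E_0$ is small. Proposition III.1 applies.

Since $\Lambda(\dot q-v^*)=(z,U)/\alpha$, we have $\|\dot e+\mu e\|\le KR^4/\mu^2$. For $y=\mu^3\|e\|$, this gives, almost everywhere,
$$\dot y\le(3\dot\mu/\mu-\mu)y+KR^4\mu\le\mu\,(KR^4-y/2).$$
As $y(t_0)=0$, it follows that $y\le KR^4$. This proves (25).

Using the coordinates $(q_b,x)$ and the integral bound in (9), we obtain $E\le KR^4\epsilon_\mu\le KR^{-2}$. For large $R$ this is smaller than $E_0$, so the restriction on $E$ persists and (26) holds. The estimate (22) follows from (10) as before. ∎

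**Remark III.1.** Once $R$ is fixed, the torque bound is the same for every gain satisfying (8). By Remark II.2, the rate can be arbitrarily fast and the total slip arbitrarily small without increasing that bound. The footholds need not return exactly to their nominal positions. The estimate never exceeds $\sup\|d\|$ in norm, because it is a mean of $d$.

**Remark III.2.** Suppose that (24) holds for known constant lower bounds $\hat f_i\le f_i(t)$, and that only tracking is required. Then the search and the lift rounds can be omitted. Inequalities (17) and (18) still hold, and only the first round is unsettled. Thus (25) and (26) are achieved by a continuous, memoryless, time-varying feedback.

## IV. Necessity Results and Example

### A. Necessity Results

**Theorem IV.1.** Let Assumptions II.1–II.3 hold.

(a) Fix $d$, the $f_i$, and a reference $q^r$ as in Section III-C, without assuming (24). Suppose that a sequence of motions, produced by arbitrary torques with a common bound, satisfies $(q,\dot q)\to(q^r,\dot q^r)$ uniformly on a compact time interval. Then there is a bounded $F$ such that, almost everywhere on that interval,
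$$F(t)\in\mathcal F(t),\qquad w^r(t)=J_b(q^r(t))^\top F(t).$$

(b) Consider a motion in $\mathcal Q$ with $\|\dot q\|\le D$, in which some foot rests on the ground throughout $[t_1-h,t_1]$, where $h\le1$. Another disturbance $d'$ admits the same $q$, $\dot q$ and $\tau$ up to $t_1$, where $d'-d$ is bounded by $1$ and $1$-Lipschitz, and
$$\|d'(t_1)-d(t_1)\|\ge h/K.$$

**Proof:** (a) Let $\Pi^n$ be the contact impulse of the $n$th motion, regarded as a measure in time. Summing the normal foot equations and using (3) gives, for large $n$,
$$\kappa\sum_i d\Pi^n_{iN}\le\sum_i d\dot x^n_{iN}+K'dt,$$
where $K'$ depends on the common torque bound. Since $\dot x^n$ converges uniformly to the Lipschitz function $\dot x^r$, the variation of $\Pi^n$ on an interval is at most a constant times its duration, plus a term tending to zero. A subsequence therefore converges weakly to $F(t)\,dt$ with $F$ bounded.

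For each unit vector $\xi\in\mathbb R^2$, the measures $\Pi^n_{iN}$ and $f_i\Pi^n_{iN}-\xi^\top\Pi^n_{iT}$ are nonnegative. This passes to the limit because $f_i$ is continuous. On compact subsets of $\{t:x^r_{iN}(t)>0\}$, the measure $\Pi_i^n$ vanishes for large $n$. Thus $F(t)\in\mathcal F(t)$ almost everywhere. Passing to the limit in
$$dp^n=(\beta_b+d_b)\,dt+J_b^\top d\Pi^n$$
gives the required identity.

(b) Let $i$ be the resting foot, let $J_i=\partial x_i/\partial q$, and put $n_0=(0,0,1)^\top$. Up to time $t_1$, set
$$\varphi(t)=k_0(t-t_1+h)_+,\qquad d'=d-\varphi J_i^\top n_0.$$
Add $\varphi n_0$ to the GRF of this foot. The new force lies in the friction cone, and (2) still holds because the foot is at rest. The two changes cancel in (1).

A small constant $k_0>0$ gives the bounds on $d'-d$. By Assumption II.1(a), $\|J_i^\top n_0\|$ is bounded below on $\mathcal Q$, which gives the separation at $t_1$. ∎

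**Remark IV.1.** Part (a) applies even to controllers that know the friction and the future disturbance. Thus (24) is necessary apart from its margin and the size of the force bound. By part (b), an observer with error at most $A/\alpha(t_1)$ for both disturbances requires $h\le2KA/\alpha(t_1)$. Every foot must therefore be released at intervals of order at most $1/\alpha$, which is the order used in Section III.

### B. Example

Consider a rigid trunk with nonsingular three-joint legs whose masses $m_i$ are concentrated at the feet. In the coordinates $(q_b,x)$ the inertia matrix is block diagonal, so $W=\operatorname{diag}(m_i^{-1}I_3)$ and (3) holds for every $\bar f$. When $\dot x=0$, $p$ is the momentum of the trunk alone. Hence $\Lambda$, and with it $JM^{-1}S^\top$, is invertible. Assumption II.1 therefore holds on any compact workspace within one inverse-kinematics branch. For fixed $\bar f$, it persists when sufficiently small link masses are added.

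A swing of duration $T$, stride $l\in\mathbb R^2$ and height $h>0$ may be chosen as
$$x^r_{iT}(t)=x^r_{iT}(0)+l\sin^2\frac{\pi t}{2T},\qquad x^r_{iN}(t)=h\sin^2\frac{\pi t}T.$$
It satisfies Assumption II.2 for large $D$.

In a periodic crawl with at least three noncollinear stance feet, the map from stance forces to base wrenches is uniformly onto. Condition (24) then holds whenever the required wrench can be supplied by bounded forces at a fixed distance inside the friction cones. In a trot, two point feet span only five wrench directions, so (24) fails. Theorem III.1 still applies if the ideal trotting loop is robust.

## V. Conclusion

For point-foot robots satisfying Assumptions II.1–II.3, dynamic gains give predefined convergence of the estimate of a Lipschitz disturbance without force sensors, along closed-loop motions with slip and impacts. They also give predefined tracking whenever the required wrench is uniformly inside the contact wrench cone, and this condition is necessary up to its margin.

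Unlike the observer of [1], the design has thresholds that depend on a bound for the disturbance. The powers of $R$ are not optimized, the torque bound may exceed given actuator limits, and no simulations or experiments are reported. Measurement noise, prescribed torque limits and robots violating (3) are not covered.
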